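# Zero-shot robot motion planning among axis-parallel rectangles with a polylogarithmic optimality ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much arrival time a robot loses by using one control policy in environments it has never seen. A point robot in the plane has to reach a line at distance $n$ among unknown, disjoint, axis-parallel rectangles with sides at least one. We construct a randomized policy with memory that needs only contact sensing and no training environments. In every such environment, it arrives safely and its expected arrival time is within a factor $(\log n)^{O(1)}$ of that of a robot with a map. The best earlier factor known to us is $O(n^{4/9}\log n)$. We also show that a factor $\Omega(\log n/\log\log n)$ is unavoidable for any fixed sensing range, even when the distribution of the environments is known. The worst-case price of zero-shot generalization in this class is therefore $(\log n)^{\Theta(1)}$. The exponent in our upper bound is large, so the result is asymptotic.

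## 1 Introduction

A robot deployed in a new environment discovers the obstacles while it moves. Zero-shot generalization asks for one control policy that performs well across such environments without trial runs in them. PAC-Bayes control [13] bounds the expected cost of a learned policy by its empirical cost plus an error term. The FedGen algorithm of Yuan, Xu and Zhu [15] lets several learners compete through their empirical scores, and bounds the gap to the best policy in a parameterized class. Its test problem is to reach the open end of an obstacle field with a range sensor. These guarantees do not tell how good the best single policy is, compared with a planner that knows each environment.

For axis-parallel rectangles and a goal line, this question is the *wall problem* of online navigation. Deterministic policies lose a factor $\Theta(\sqrt n)$ in the worst environment [14, 6]. Berman, Blum, Fiat, Karloff, Rosén and Saks [2] reduce the factor to $O(n^{4/9}\log n)$ by randomization, while Karloff, Rabani and Ravid [12] give a randomized lower bound of $\Omega(\log\log n)$. Related work treats repeated trips in one environment [4] and general convex obstacles [3]. We know of no published improvement of the bound in [2].

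Polylogarithmic factors are known for metrical task systems [1], where the cost of every location is revealed at every step. A robot learns the cost of a location only by going there. A multiscale search must then try each subregion several times, and these repetitions multiply across the scales. Removing this multiplication is the main difficulty.

**Contribution statement:** We propose the policy RaceNav. It rests on a dichotomy. If many regions allow progress as fast as the region containing the shortest path, then a small random sample of regions is enough to move quickly. Otherwise that region stands out and can be put on a short list at low cost. Our contributions, all for the planar wall problem with axis-parallel rectangles, are:

- (C1) One policy, independent of the distribution of the environments, with a polylogarithmic optimality ratio in expectation and with high probability.
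- (C2) A lower bound of $\Omega(\log n/\log\log n)$ for any fixed sensing range.
- (C3) An extension to unknown bounded disturbances when the obstacles are separated by a margin.

**Distinction statement.** The main result is (C1). Its selection routine uses exponential weights [9], rare full observations [8], duels between two draws from one distribution [10], and an $\epsilon$-net argument [11]. Losing only a factor $1+o(1)$ per scale is also the strategy of [1]. The construction for (C2) adapts the recursive lower bounds for task systems in [5, 7]. We include it to complete the characterization and do not claim its idea as new.

*Notations.* A point is $(x,y)$, with abscissa $x$ and height $y$. The Euclidean norm is $\|\cdot\|$. Constants in $O(\cdot)$ are absolute.

## 2 Problem Formulation

This section describes the environments, the robot and the measure of generalization.

### 2.1 Environment-specific motion planning

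The robot starts at the origin, and its goal region is $\{x\ge n\}$, where $n\ge2$.

**Assumption 2.1** *(Rectangular obstacles).* An environment $E$ is a finite family of pairwise disjoint, bounded, open, axis-parallel rectangles with sides at least $1$. They lie in $\{x<n\}$ and do not contain the origin. ∎

As in [4, 6], the robot may pass between touching obstacles. The boundary of every obstacle is free, because the obstacles are open and disjoint.

**Assumption 2.2** *(Local sensing).* The robot is a point that moves in any direction with speed at most $1$. It knows $n$ and its position, and observes the obstacles within distance $r>0$. ∎

A policy $\pi$ may use its past observations and a random seed independent of $E$. Its arrival time is $t_E(\pi)$, which is $\infty$ if the robot collides or never arrives. Let $t_E^*\ge n$ be the length of a shortest collision-free path to the goal region.

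### 2.2 Robot motion planning with zero-shot generalization

Define the *price of zero-shot generalization* as
$$\rho(n,r)\triangleq\sup_{\mathcal P_E}\ \inf_\pi\ \frac{\mathbb E[t_E(\pi)]}{\mathbb E[t_E^*]},\qquad E\sim\mathcal P_E,$$
where the supremum is over distributions with $\mathbb E[t_E^*]<\infty$. The policy may depend on $\mathcal P_E$. Hence a lower bound on $\rho$ applies to every learning method, regardless of the amount of training data. Our objective is to determine the growth of $\rho$ in $n$.

## 3 Algorithm Statement

### 3.1 The RaceNav algorithm

Table 1 lists the parameters. We assume that $n$ exceeds a large absolute constant $n_0$. In particular, $L\le b/100$ and $k^{L+6}\le8nk^{13}\le n^2$. For smaller $n$, the parameters and estimates for $n_0$ are used.

| Symbol | Definition |
|---|---|
| $b$ | $\lceil100\ln n\rceil$ |
| $\delta,\ M,\ T$ | $b^{-3},\ b^3,\ b^7$ |
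| $\kappa,\ k,\ R$ | $b^{15},\ b^{90},\ 2k^4$ |
| $L$ | least integer with $k^{L-6}>8n$ |

*Table 1: Parameters.*

RaceNav makes attempts with guesses $D=n,2n,4n,\dots$ of $t_E^*$. During an attempt, **heights are measured in units of $D/n$**. An attempt is one call of the procedure $\mathsf{Nav}([0,k^L))$ defined below, after which the robot retraces its path to the origin. The robot stops as soon as it reaches the goal. For the analysis, we let the attempt continue beyond the goal line.

#### 3.1.1 Moves

A *mark* is a free point of integer height that has an integer abscissa or lies on the left side of an obstacle, corners excluded. Three paths, called *links*, leave each mark.

- The *up link* and the *down link* travel vertically to the next integer height. They slide right along any obstacle in the way until its corner. They then go right to the first mark, possibly by distance zero.
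- The *forward link* goes right to the next mark, unless it starts on a left side. In that case, it inspects that side up to distance $R$ in both directions. If it finds a corner, it goes around the obstacle, returns to its height along the right side, and goes right to the first mark. Otherwise it returns to its start and is called *null*.

A *move aimed at* an integer $c$ works as follows. If no link is in progress, it starts the up, down or forward link, according to whether $c$ is above, below or equal to the current height. It then follows the link in progress until the link ends or the abscissa reaches the next integer.

A move never decreases the abscissa, and its true length is at most $(4R+1)D/n$. The *state* $z$ between moves is either a mark or a link with an integer abscissa on it. We write $x(z)$ for its abscissa. The height of a state inside a link means the height at which that link ends.

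The robot keeps its moves on a stack and may undo the latest one by retracing it. Each move is undone at most once, so we count only moves and double the length at the end.

A *procedure* has a nominal *cost*, which bounds its number of moves. In a fixed environment, a *call* of a procedure is determined by its start state and its seed. Seeds are stored, so any call can be replayed.

#### 3.1.2 Races

A race combines procedures of a common cost $S$, called *arms*, into a procedure of cost $KS$. Its inputs are a set $\mathcal M$ of mandatory arms, a disjoint pool $\mathcal Q$ of optional arms, and a power $K\ge\kappa$ of $b$. Put
$$B\triangleq K/b^{14},\qquad N\triangleq\lfloor2(1-5\delta)K/M\rfloor .$$
We require $|\mathcal M|\le B$.

**Algorithm 1: $\mathsf{Race}(\mathcal M,\mathcal Q,K)$**

1. Draw $U_1,\dots,U_N$ independently and uniformly from $\{1,\dots,M\}$. Independently make each round $t\le N$ an *exam round* with probability $T/N$. If $\sum_tU_t>(1-2\delta)K$ or there are more than $2T$ exam rounds, the race is *void* and does nothing.
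2. Activate $\mathcal M$ and, if $\mathcal Q\ne\emptyset$, the arms obtained by $B$ independent uniform draws from $\mathcal Q$. Give every active arm weight $1$. Let $z_1$ be the start state.
3. For $t=1,\dots,N$:
   - Assign to every arm $a$, active or not, a *trial* of $M$ consecutive calls from $z_t$ with fresh seeds. Trials are executed only when requested.
   - Draw an active arm from the normalized weights $p_t$. Let $z_{t+1}$ be the state after the first $U_t$ calls of its trial.
   - A call in a trial is *covered* if it ends at abscissa at most $x(z_{t+1})$. Let $\ell_t(a)$ be the fraction of covered calls in the trial of $a$.
   - In an exam round, execute and undo the trials of all active arms, and multiply the weight of each such $a$ by $e^{-\delta\ell_t(a)}$.
   - Execute the $U_t$ calls leading to $z_{t+1}$.

The *score* of an arm is the sum of $\ell_t(a)$ over the exam rounds, so a low score indicates a fast arm. The *leaders* are the $\lceil b^{23}|\mathcal Q|/K\rceil$ pool arms of lowest score. Ties are always broken by a fixed order. The race itself does not compute its leaders.

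#### 3.1.3 Scouting and navigation

A *cell of level $j\ge0$* is a height interval $I=[c,c+k^j)$ with $c\in k^j\mathbb Z$. We call $c$ its *base*.

- For $j\ge1$, its *children* are the $k+2$ cells of level $j-1$ in $[c-k^{j-1},c+k^j+k^{j-1})$.
- For $j\ge5$, let $\mathcal C(I)$ be the set of the $3k^5$ cells of level $j-5$ in $[c-k^j,c+2k^j)$.

Each cell has a cheap procedure $\mathsf{Scout}(I)$ of cost $k^{j+4}$ and a thorough procedure $\mathsf{Nav}(I)$ of cost $k^{j+6}$. The procedures $\mathsf{Scout}$ at level $0$ and $\mathsf{Nav}$ at levels $0,\dots,4$ are *basic*: they spend their whole cost on moves aimed at $c$. Every other $\mathsf{Scout}$ or $\mathsf{Nav}$ procedure of cost $S$ begins with an *approach* of $6S/k$ moves aimed at $c$.

For $j\ge5$, define the following procedure of cost $k^{j+3}$:
$$\mathsf{Sample}(I)\triangleq\mathsf{Race}\big(\emptyset,\{\mathsf{Nav}(J):J\in\mathcal C(I)\},k^2\big).$$
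For $j\ge1$, $\mathsf{Scout}(I)$ consists of its approach followed by
$$\mathsf{Race}\big(\{\mathsf{Sample}(I)\},\{\mathsf{Scout}(J):J\text{ a child of }I\},k\big),$$
where the mandatory arm is omitted if $j<5$.

**Algorithm 2: $\mathsf{Nav}(I)$ at level $j\ge5$**

1. Make the approach. Initialize a *short list* $\mathcal S$ with one cell of $\mathcal C(I)$.
2. Repeat the following $\kappa$ times.
   - Let $\mathsf{Tour}$ consist of $k^2/\kappa^2$ consecutive calls of $\mathsf{Scout}(I)$. Let $\mathsf{Best}\triangleq\mathsf{Race}(\{\mathsf{Nav}(J):J\in\mathcal S\},\emptyset,k^5/\kappa^2)$. Both have cost $k^{j+6}/\kappa^2$.
   - Run the *epoch* $\mathsf{Race}(\{\mathsf{Tour},\mathsf{Best}\},\emptyset,\kappa)$.
   - With probability $\delta/40$, *review* the epoch, unless this would make the number of reviews exceed $\delta\kappa/20$. To do so, choose a uniform covered call of $\mathsf{Tour}$ and a uniform call $v$ of $\mathsf{Scout}(I)$ in it. Add to $\mathcal S$ every cell of $\mathcal C(I)$ contained in a cell returned by $\mathsf{Audit}(v)$. Return to the end state of the epoch.

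#### 3.1.4 Audits

An audit examines a past call of $\mathsf{Scout}$ and lists the cells that would have been faster.

**Algorithm 3: $\mathsf{Audit}(v)$ for a call $v$ of $\mathsf{Scout}(I)$ at level $j$**

1. If $j=0$ or the race of $v$ is void, return the empty list.
2. Execute all trials of the race of $v$. List the children whose arms are leaders.
3. For every other child $J$, choose a uniform covered call $v'$ of $\mathsf{Scout}(J)$ and append $\mathsf{Audit}(v')$ to the list.
4. If $j\ge5$, prune the list as follows.
   - Remove all cells of level at most $j-5$. The *candidates* are the cells of $\mathcal C(I)$ that contain a removed cell.
   - Choose $b^2$ covered calls of $\mathsf{Sample}(I)$ independently and uniformly.
   - In each chosen race, compute the scores of the candidates' arms. List the $3b^{23}k^3$ candidates of lowest score, or all of them if there are fewer.
5. Return the list.

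All these choices use fresh randomness. In Algorithms 2 and 3, an instruction that refers to a void race or chooses from an empty set is skipped.

### 3.2 Performance guarantees

**Theorem 3.1** *(Polylogarithmic optimality ratio).* Suppose Assumptions 2.1 and 2.2 hold, and let $\pi$ be RaceNav. There is an absolute constant $C$ such that the following hold for every $n\ge2$, $r>0$ and $E$.

*(T1, Safe arrival).* The robot never collides, and it arrives almost surely.

*(T2, Expected arrival time).* $\mathbb E[t_E(\pi)]\le C(\ln n)^{1530}\,t_E^*$.

*(T3, High probability).* $t_E(\pi)\le C(\ln n)^{1530}\,t_E^*$ with probability at least $1-n^{-10}$. ∎

**Theorem 3.2** *(Price of zero-shot generalization).* Suppose Assumptions 2.1 and 2.2 hold, and fix $r>0$. There is an absolute constant $C'>0$ such that, for all sufficiently large $n$,
$$C'\frac{\ln n}{\ln\ln n}\le\rho(n,r)\le C(\ln n)^{1530}.\qquad∎$$

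The next result uses discrete-time dynamics with an unknown disturbance, as in [15].

**Corollary 3.3** *(Unknown disturbances).* Suppose Assumption 2.1 holds. Let the measured position $q_t\in\mathbb R^2$ obey
$$q_{t+1}=q_t+u_t+d_E(q_t,u_t),\qquad\|u_t\|\le2\bar d,\qquad\|d_E\|\le\bar d,$$
where $\bar d\in(0,1/4]$ is known. Suppose the sensing range is at least $5\bar d$, and the obstacles enlarged by $2\bar d$ on every side remain disjoint and avoid the origin. Then there is a policy that keeps every segment $[q_t,q_{t+1}]$ collision-free and arrives in $O((\ln n)^{1530}t_E^*/\bar d)$ steps in expectation. Any controller with collision-free segments needs at least $t_E^*/(3\bar d)$ steps. ∎

### 3.3 Discussion

*(Why the losses do not multiply).* A race loses only a fraction $O(\delta)$ of the speed of any mandatory arm. The uniformly random lengths $U_t$ make this possible without knowing the optimal speed. Racing all cells of $\mathcal C(I)$ would still be too expensive. An audit discards all but a fraction $b^{O(1)}/k$ of them, and this saving pays for the overhead of the race.

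*(Why one random descent suffices).* An audit recurses only once per child, so its cost per unit height grows additively with the level. It can lose the shortest path only where some scout is already fast, apart from a negligible sampling error. Along the descent, the expected speed of the scouts barely increases. Hence the failure probabilities of the levels do not compound.

*(Scope).* The policy uses memory and retraces its path, whereas the policies in [15] are memoryless. The results do not cover car-like dynamics, rotated obstacles or point goals. We have not optimized the exponent. The constants are far too large for an implementation, so no simulation is reported.

## 4 Proofs

### 4.1 Proof of Theorem 3.1

Section 4.1.1 defines progress and checks the costs. Sections 4.1.2 to 4.1.4 analyze races, audits and $\mathsf{Nav}$. Section 4.1.5 proves (T1)–(T3).

#### 4.1.1 Preliminary results

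Fix $E$ and an attempt with $D\ge t_E^*$. Extend a shortest path beyond the goal line by a horizontal ray. For $x\ge0$, let $\sigma(x)$ be the infimum of the times at which its abscissa exceeds $x$. Let $g(x)$ be its height at time $\sigma(x)$. Let $\Lambda(x)$ be $x$ plus its vertical variation up to that time. For $0\le x\le x'$,
$$(x'-x)+|g(x')-g(x)|\le\Lambda(x')-\Lambda(x).\tag{1}$$
The total vertical variation is at most $n$ in our units. Hence $|g|\le n$, and $0\le\Lambda(x)\le2n$ for $x<n$.

If an obstacle has its left side at $x$, then $g(x)$ is outside its open height interval. Otherwise the path would enter the obstacle at times arbitrarily close to $\sigma(x)$.

A call from abscissa $x$ to abscissa $x'$ has *span* $[x,x']$ and *gain* $\Lambda(x')-\Lambda(x)$. Its *efficiency*, written $\mathrm{eff}$, is its gain divided by its nominal cost. Put
$$\varepsilon_j\triangleq\tfrac12k^{-12}(1-1/b)^j,\qquad\vartheta\triangleq1-16\delta.$$
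Then $\varepsilon_L\ge\varepsilon_0/2$ and $\vartheta^{L+1}\ge1-1/b$.

**Lemma 4.1** *(Costs).* Every procedure is well defined and makes at most its nominal number of moves.

**Proof:** We use induction on the level. A race executes at most
$$(1-2\delta)K+2T\cdot2B\cdot M\le(1-\delta)K$$
calls. An approach uses a fraction $6/k\le\delta/2$ of the cost. This settles $\mathsf{Sample}$ and $\mathsf{Scout}$.

A scout's race has at most $2b^{23}$ leaders. By induction, an audit at level $j$ returns at most $2b^{23}(k+2)^{j-1-i}$ cells of each level $i$ with $j-5<i<j$. It returns at most $3b^{25}k^3$ cells of level $j-5$, and no others.

Its output therefore contains at most $b^{24}k^4$ cells of level $j-5$ in its union. Even if every epoch were reviewed, we would have
$$|\mathcal S|\le1+\kappa b^{24}k^4\le k^5/(\kappa^2b^{14}).$$
Thus $\mathsf{Best}$ has an admissible number of mandatory arms.

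The number of candidates in step 4 of an audit is at most
$$2b^{23}(k+2)^4+3b^{25}k^3(k+2)\le b^{26}k^4.$$
Their exam trials cost at most $b^2\cdot2TM\cdot b^{26}k^4\cdot k^{j+1}=2b^{38}k^{j+5}$ moves.

Since $NM\le2K$, executing all trials of the scout's race costs $O(k^{j+5})$. The replays needed to reach the chosen calls and their exam rounds also cost $O(k^{j+5})$. Hence the cost $F_j$ of an audit satisfies
$$F_j\le(k+2)F_{j-1}+3b^{38}k^{j+5},\qquad F_0=0.$$
It follows that $F_j\le b^{39}k^{j+5}\le k^{j+6}/\kappa$, which is the cost of one epoch.

A review replays the epoch with all trials of $\mathsf{Tour}$, walks to $v$, audits it, and walks back to the end of the epoch. These four operations cost at most $3$, $2$, $1$ and $1$ epochs. All reviews thus use a fraction at most $\delta/2$ of $k^{j+6}$. The approach uses at most $\delta/2$, and the epochs use at most $1-\delta$. ∎

Consider a call of $\mathsf{Scout}(I)$ or $\mathsf{Nav}(I)$ with cost $S$ and start abscissa $x$.

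- It is *near* if its start height is within $5S/k$ of the base of $I$.
- Its *offset* is $\mathrm{dist}(g(x),I)$.
- Its *direct subcalls* are the calls of $\mathsf{Scout}$ or $\mathsf{Nav}$ nested in it with no other such call in between.

Here and below, nested calls include those in unexecuted trials.

**Lemma 4.2** *(Approach).* Consider a near call of cost $S$ on a cell $I$ of level $j$ and base $c$.

(a) If it is not basic and its approach gains less than $\varepsilon_0S$, then all its direct subcalls are near.

(b) If it is basic and its offset is less than $k^{j-1}$, then its efficiency is at least $\varepsilon_0$.

**Proof:** A move that does not finish a link stops at a new integer abscissa. So, while the abscissa advances by $\Delta$, at most $\Delta+1$ moves fail to finish a link. If the first $6S/k$ moves advance by at most $S/k-2$, they start at least $5S/k$ links and end at height $c$.

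(a) By (1), the approach ends at height $c$. By induction on the level, every later move is aimed into $[c-2k^j,c+3k^j]$, so the height stays in this interval. Its length is $5k^j$, and every direct subcall has cost at least $k^{j+1}$.

(b) Since $\varepsilon_0S\le1$, it suffices to show that the gain is at least $1$. Suppose it is not. Then the robot reaches height $c$, and $|g-c|\le k^j+k^{j-1}+1<R$ on the span. Every left side met at height $c$ has a corner between $c$ and the value of $g$ there. Hence no forward link is null, and the robot visits three distinct marks at height $c$. Two of them have integer abscissas, or two lie on left sides. In both cases they are at least $1$ apart, contradicting (1). ∎

We also use a standard tail bound. Let $X_t\in[0,1]$ be a finite adapted sequence with conditional means $\mu_t$. Each of the inequalities
$$(1-\delta)\sum_t\mu_t-b/\delta\ \le\ \sum_tX_t\ \le\ (1+\delta)\sum_t\mu_t+b/\delta\tag{2}$$
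fails with probability at most $e^{-b}$. This is Markov's inequality for the supermartingale $\exp(\theta\sum X_t-(e^\theta-1)\sum\mu_t)$ with $\theta=\pm\delta$. Note that $b/\delta=\delta T$.

#### 4.1.2 Races

Call a race *correct* if it is not void and every arm other than the leaders has at least $\vartheta K$ covered calls.

The covered calls of one arm in round $t$ are consecutive and lie in $[x(z_t),x(z_{t+1})]$. Over all rounds, their gains sum to at most the gain of the race. Therefore, in a correct race, every non-leader $a$ satisfies
$$\text{mean efficiency of the covered calls of }a\ \le\ \mathrm{eff}(\text{race})/\vartheta.\tag{3}$$
Mandatory arms are never leaders, so (3) always applies to them.

**Lemma 4.3** *(Races).* From any start state, each race used by RaceNav is correct with probability at least $1-ne^{-b}$.

**Proof:** We analyze the rounds as if the race were never declared void.

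*Part (i): Budget.* We have $(1-6\delta)K\le NM/2\le(1-5\delta)K$. Apply (2) to $U_t/M$ and to the exam indicators. Except with probability $2e^{-b}$, there are at most $2T$ exam rounds and
$$\sum_tU_t\le(1+\delta)^2NM/2+Mb/\delta\le(1-2\delta)K.$$
The race is then not void.

*Part (ii): Active arms have high scores.* Condition on the past and on all trials of round $t$. Draw two independent pairs, each consisting of an arm with law $p_t$ and a uniform index in $\{1,\dots,M\}$. By symmetry, the first pair ends no farther right than the second with probability at least $1/2$. Taking the second pair as the one played gives
$$\mathbb E\Big[\sum_ap_t(a)\ell_t(a)\Big]\ge\tfrac12.$$
Let $Z$ be the sum of $\sum_ap_t(a)\ell_t(a)$ over the exam rounds. By (2), $Z\ge(1-\delta)T/2-\delta T$ except with probability $e^{-b}$.

Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$, the final total weight is at most $2B\exp(-\delta Z+\delta^2T)$. An active arm has weight $\exp(-\delta\,\mathrm{score})$, and $\ln(2B)\le b$. Hence every active arm satisfies
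$$\mathrm{score}\ge Z-2\delta T\ge(1-7\delta)T/2.\tag{4}$$

*Part (iii): Some leader is active.* Suppose $\mathcal Q\ne\emptyset$. A horizontal line has at most two marks in each half-open unit interval. Thus $O(m^3)$ states are reachable from a given state in at most $m$ moves. Each $z_t$ is reached within $2KS\le2n^2$ moves, so it belongs to a fixed set of at most $n^7$ states.

Condition on the seeds of all trials, which are independent of the activation draws. The scores of all arms are then determined by the list of triples $(t,z_t,z_{t+1})$ over the exam rounds. There are at most $(1+n^{16})^{2T}\le e^{b^8}$ possible lists with at most $2T$ entries.

Each fixed list determines a set of leaders. The $B$ draws miss that set with probability at most $\exp(-Bb^{23}/K)=e^{-b^9}$. By a union bound over the lists, some actual leader is active except with probability $e^{-b}$.

Every non-leader in the pool has a score at least as large as that leader's. Hence (4) holds for all non-leaders.

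*Part (iv): From exam rounds to all rounds.* The exam indicator of round $t$ is independent of the past and of $\ell_t(a)$. By (2), for each arm $a$,
$$\mathrm{score}(a)\le(1+\delta)\frac TN\sum_t\ell_t(a)+\delta T$$
except with probability $e^{-b}$. Together with (4), this gives
$$M\sum_t\ell_t(a)\ge(1-10\delta)NM/2\ge\vartheta K$$
for every non-leader. There are at most $3k^5\le n-4$ arms, which proves the probability bound. ∎

Call a call of $\mathsf{Nav}$ at level $j$ *well placed* if it is near and has offset at most $k^{j-1}/2$. It is *correct* if it is not well placed or has efficiency at least $\varepsilon_j$. Basic calls of $\mathsf{Nav}$ are correct by Lemma 4.2(b).

A call is *sound* if all races and all calls of $\mathsf{Nav}$ in it, including itself, are correct.

#### 4.1.3 Audits

An audit of $v$ *succeeds* if it returns a cell containing $g(x)$ for some $x$ in the span of $v$.

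**Lemma 4.4** *(A slow scout reveals the path).* Let $5\le i\le L$ and $0\le j\le i$. Fix a sound, near call $v$ of $\mathsf{Scout}(I)$ at level $j$ with offset less than $k^{j-1}$. Over the choices of the audit,
$$P(\mathsf{Audit}(v)\text{ succeeds})\ge1-\frac{\mathrm{eff}(v)}{\vartheta^j\varepsilon_{i-3}}-je^{-b}.$$

**Proof:** We use induction on $j$. The bound is trivial if $\mathrm{eff}(v)\ge\varepsilon_{i-3}$, and this includes the case $j=0$ by Lemma 4.2(b). So let $j\ge1$ and $\mathrm{eff}(v)<\varepsilon_{i-3}$.

By Lemma 4.2(a), all direct subcalls are near. By (1),
$$g\text{ varies by less than }k^{j-8}\text{ on the span of }v.\tag{5}$$

Let $x_0$ be the start abscissa. The offset condition gives a child $J$ containing $g(x_0)$. If its arm is a leader, then $J$ is listed and is not removed in step 4, so the audit succeeds.

Otherwise the audit chooses a uniform covered call $v'$ of $\mathsf{Scout}(J)$. This call is sound and near, and its span lies in that of $v$. By (5), its offset is less than $k^{j-2}$. By (3), $\mathbb E[\mathrm{eff}(v')]\le\mathrm{eff}(v)/\vartheta$. The induction hypothesis is affine in the efficiency, so $\mathsf{Audit}(v')$ succeeds with probability at least
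$$1-\frac{\mathrm{eff}(v)}{\vartheta^j\varepsilon_{i-3}}-(j-1)e^{-b}.$$

It remains to show, for $j\ge5$, that pruning destroys this success with probability at most $e^{-b}$. By (3) and Markov's inequality, a uniform covered call $w$ of $\mathsf{Sample}(I)$ satisfies
$$P\big(\mathrm{eff}(w)\ge\vartheta\varepsilon_{j-5}\big)\le\frac{\varepsilon_{i-3}}{\vartheta^2\varepsilon_{j-5}}\le\frac{(1-1/b)^2}{\vartheta^2}\le1-\frac1b.$$
Except with probability $e^{-b}$, one of the $b^2$ chosen calls $w$ thus has $\mathrm{eff}(w)<\vartheta\varepsilon_{j-5}$.

Suppose the successful cell is removed, and let $J_*$ be the cell of level $j-5$ containing it. By (5) and the offset condition, $J_*\in\mathcal C(I)$, so $J_*$ is a candidate. Also by (5), every covered call of $\mathsf{Nav}(J_*)$ in $w$ is well placed. By soundness, each has efficiency at least $\varepsilon_{j-5}$.

If this arm were not a leader of $w$, then (3) would give $\mathrm{eff}(w)\ge\vartheta\varepsilon_{j-5}$. Hence it is among the $3b^{23}k^3$ best arms of the whole pool, and so among that many best candidates. Thus $J_*$ is listed. ∎

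#### 4.1.4 Navigation

**Lemma 4.5** *(Navigation).* Let $5\le i\le L$. From any start state, the probability that a call of $\mathsf{Nav}(I)$ at level $i$ is incorrect while all its epochs are sound is at most $2e^{-b}$.

**Proof:** We may assume that the call is well placed. By (2), the cap on reviews matters with probability at most $e^{-b}$. We therefore analyze the process without the cap.

Put $G\triangleq\varepsilon_ik^{i+6}\le k^{i-6}/2$. Call an epoch *slow* if it is sound, its efficiency is less than $\varepsilon_{i-1}$, and the total gain of the call up to its end is less than $G$. Up to the end of a slow epoch, all direct subcalls are near by Lemma 4.2(a), and $g$ varies by less than $G$.

Condition on the past and on the seed of a slow epoch. If the epoch is reviewed, the chosen call $v$ is sound and near, with offset less than $k^{i-1}/2+G<k^{i-1}$. Applying (3) to $\mathsf{Tour}$ gives $\mathbb E[\mathrm{eff}(v)]\le\varepsilon_{i-1}/\vartheta$. By Lemma 4.4, the audit succeeds with probability at least
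$$1-\frac{(1-1/b)^2}{\vartheta^{i+1}}-ie^{-b}\ge\frac1{2b}.$$
Hence every slow epoch is followed by a successful audit with conditional probability at least $1/(80b^4)$.

After such an audit, $\mathcal S$ contains a cell $J_*\in\mathcal C(I)$ with $g(x)\in J_*$ for some $x$ in the span traversed so far. Suppose a later epoch were slow. In each covered call of $\mathsf{Best}$, every covered call of $\mathsf{Nav}(J_*)$ would have offset at most $G$, so it would be well placed. Applying (3) twice would give that epoch an efficiency of at least
$$\vartheta^2\varepsilon_{i-5}\ge\varepsilon_{i-1},$$
a contradiction. So no later epoch is slow.

The probability of more than $b^6$ slow epochs is therefore at most $(1-1/(80b^4))^{b^6}\le e^{-b}$.

Finally, suppose that all epochs are sound, at most $b^6\le\kappa/b$ of them are slow, and the total gain is less than $G$. The other epochs then have efficiency at least $\varepsilon_{i-1}$. Together they gain at least $(1-1/b)\varepsilon_{i-1}k^{i+6}=G$, a contradiction. ∎

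#### 4.1.5 Proof of (T1)–(T3)

Consider the tree of all calls nested in the attempt, identifying a scout with its race. A non-leaf node of cost $S$ has at most $K^4$ possible children, each of cost $S/K$, for some $K\ge\kappa$. This follows from $NM\le2K$ and the numbers of arms in Section 3.1.3. By induction, the tree has at most $(k^{L+6})^5\le n^{10}$ possible nodes.

The seed of each node is independent of its existence, its start state and its inputs. If the attempt is not sound, then some node is incorrect while everything below it is sound. By Lemmas 4.3 and 4.5, this has probability at most $n^{11}e^{-b}\le n^{-10}$.

The root call starts at the base of its cell and has offset at most $n\le k^{L-1}/2$, so it is well placed. If it is sound, it gains at least
$$\varepsilon_Lk^{L+6}\ge k^{L-6}/4>2n.$$
It has then reached the goal. Thus every attempt with $D\ge t_E^*$ succeeds with probability at least $1-n^{-10}$.

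By Lemma 4.1, every attempt, including all retracing, has true length at most
$$2(4R+1)k^{L+6}D/n\le144k^{17}D.$$
The first guess with $D\ge t_E^*$ is at most $2t_E^*$, and $k^{17}=b^{1530}$. This gives (T3).

The attempts use independent seeds, and $\sum_{s\ge0}(2n^{-10})^s\le2$. This gives (T2) and almost-sure arrival. All links lie in free space, which completes (T1). ∎

### 4.2 Proof of Theorem 3.2

The upper bound follows by averaging (T2) over $E$. The lower bound has three parts.

*Part (i): The distribution.* For $1\le i\le h$, let
$$m_i\triangleq\lfloor(i+7)^2/12\rfloor\ge5,\qquad\mu_i\triangleq\prod_{l\le i}(m_l/2),\qquad\mu_0\triangleq1.$$
Take $h$ maximal such that $H\triangleq\prod_{i\le h}m_i\le n/(r+2)$. Since $H\le(h+7)^{2h}$, we have $h=\Omega(\ln n/\ln\ln n)$ for large $n$.

Put $\Delta\triangleq3n$. Each $\omega\in\{0,1\}^h$ defines a *lane* at the unscaled height $\Delta\sum_i\omega_i\mu_{i-1}$. We have $\sum_{l<i}\mu_l\le\frac53\mu_{i-1}$. Hence two lanes whose highest differing digit is $i$ are at least $\Delta\mu_{i-1}/3$ apart.

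There are $H$ columns, and column $t$ is the slab $t(r+2)-1<x<t(r+2)$. A block of level $0$ is a column, and a block of level $i$ consists of $m_i$ consecutive blocks of level $i-1$. Give every block of level less than $h$ an independent fair bit. Each column *closes* one lane, whose digit $i$ is the bit of the level-$(i-1)$ block containing that column.

Fill each column between the heights $\pm H\Delta\mu_h$ with rectangles that meet exactly at its open lanes. Assumption 2.1 holds.

*Part (ii): Every policy is slow.* Fix the seed of a policy, which we may assume arrives. Let $y_0=0$, and let $y_t$ be the height at which it first reaches the middle of column $t$. The robot has not sensed later columns by then, so $y_t$ depends only on the first $t$ columns.

If the robot passes around the end of a column, redefine $y_t$ from that column on as the lowest open lane. Its path is then at least as long as the variation of any sequence of lanes. In all cases, $t_E(\pi)\ge\sum_t|y_t-y_{t-1}|$.

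Let $\varphi_t(y)$ be the expected number of columns after $t$ that close lane $y$, given the first $t$ columns. Then $\varphi_0\equiv\mu_h$ and $\varphi_H\equiv0$.

Consider two lanes whose highest differing digit is $i$. Columns after the current level-$(i-1)$ block contribute equally to their values of $\varphi_t$. For $1\le l<i$, the current level-$l$ block has fewer than $m_l$ remaining sub-blocks, each contributing at most $\mu_{l-1}/2$. The two values therefore differ by at most $\sum_{l=1}^{i-1}\mu_l$.

A closed lane must be left, so
$$\mathbf 1\{\text{column }t\text{ closes }y_{t-1}\}+\varphi_t(y_{t-1})-\varphi_t(y_t)\le5|y_t-y_{t-1}|/\Delta.$$
Given the first $t-1$ columns, the sum of the first two terms has mean $\varphi_{t-1}(y_{t-1})$. Summing expectations yields $\mathbb E[t_E(\pi)]\ge\Delta\mu_h/5$.

*Part (iii): A robot with a map is fast.* Consider a block of level $i$ entered on a lane whose digits above $i$ match those of the closed lanes. Let $\Delta o_i$ be the largest, over such entry lanes, of the expected minimum vertical travel that keeps these digits fixed. Clearly $o_1\le m_1$.

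For $i\ge2$, set digit $i$ to the less frequent bit among the sub-blocks, at cost at most $\Delta\mu_{i-1}$. Stay on the current lane in sub-blocks with the other bit, and act optimally in the remaining ones.

A sum $X$ of $m$ independent fair signs satisfies
$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge\sqrt{m/3}$$
by Hölder's inequality. The less frequent bit occurs $(m_i-|X|)/2$ times, and the lower bits are independent of this choice. Hence
$$o_i\le\mu_{i-1}+\frac{m_i}2\Big(1-\frac2{i+7}\Big)o_{i-1}.$$
Put $s_i\triangleq(i+7)o_i/\mu_i$. Since $m_i\ge(i+7)^2/15$,
$$s_1\le16,\qquad s_i\le\frac{(i+5)s_{i-1}+30}{i+6}.$$
Thus $s_h\le30$, and $\mathbb E[t_E^*]\le n+\Delta o_h\le31\Delta\mu_h/h$. With Part (ii), this gives $\rho(n,r)\ge h/155$. ∎

### 4.3 Proof of Corollary 3.3

Run RaceNav for a virtual robot among the enlarged obstacles, with goal line $x=n+2\bar d$.

We first show that its shortest path has length $O(t_E^*)$. For each obstacle, let $\Pi$ be the projection onto the closed rectangle obtained by shrinking it by $2\bar d$ on every side. Between the obstacle and its enlargement, $\|q-\Pi q\|_\infty\in[2\bar d,4\bar d]$. On this frame, the map
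$$q\mapsto\Pi q+4\bar d\,\frac{q-\Pi q}{\|q-\Pi q\|_\infty}$$
is Lipschitz with an absolute constant. It takes values in the outer boundary and fixes that boundary. Extend a shortest original path to the right by $2\bar d$, and apply these maps to it. The result avoids the enlarged obstacles and has length $O(t_E^*)$.

Let $\xi_t$ be the virtual position at arc length $t\bar d$, held constant after arrival. Apply $u_t=\xi_{t+1}-q_t$. By induction, $\|q_t-\xi_t\|\le\bar d$ and $\|u_t\|\le2\bar d$. Since $2\bar d+2\sqrt2\,\bar d<5\bar d$, the sensor reveals enough of the enlarged obstacles to compute $\xi_{t+1}$.

Both $q_t$ and $q_{t+1}$ are within $2\bar d$ of $\xi_t$, so the segment between them avoids the true obstacles. When the virtual robot arrives, the real robot is in $\{x\ge n\}$. The upper bound now follows from (T2). The lower bound holds because every step has length at most $3\bar d$. ∎

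## 5 Conclusion

For a point robot that has to reach a line among unknown axis-parallel rectangles in the plane, one randomized policy with memory achieves a polylogarithmic optimality ratio in every environment. With a fixed sensing range, no amount of training reduces the worst-case ratio below order $\log n/\log\log n$. Determining the exact exponent and finding a policy with practical constants remain open.

## References

[1] Y. Bartal, A. Blum, C. Burch, and A. Tomkins. A polylog(n)-competitive algorithm for metrical task systems. In *Proc. STOC*, 1997.

[2] P. Berman, A. Blum, A. Fiat, H. Karloff, A. Rosén, and M. Saks. Randomized robot navigation algorithms. In *Proc. SODA*, pages 75–84, 1996.

[3] P. Berman and M. Karpinski. Randomized navigation to a wall through convex obstacles. Technical Report 85118-CS, University of Bonn, 1994.

[4] A. Blum and P. Chalasani. An online algorithm for improving performance in navigation. *SIAM J. Comput.*, 29, 2000.

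[5] A. Blum, H. Karloff, Y. Rabani, and M. Saks. A decomposition theorem for task systems and bounds for randomized server problems. *SIAM J. Comput.*, 30, 2000.

[6] A. Blum, P. Raghavan, and B. Schieber. Navigating in unfamiliar geometric terrain. *SIAM J. Comput.*, 26, 1997.

[7] S. Bubeck, C. Coester, and Y. Rabani. The randomized k-server conjecture is false! In *Proc. STOC*, 2023.

[8] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Trans. Inform. Theory*, 51, 2005.

[9] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. System Sci.*, 55, 1997.

[10] P. Gajane, T. Urvoy, and F. Clérot. A relative exponential weighing algorithm for adversarial utility-based dueling bandits. In *Proc. ICML*, 2015.

[11] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 2, 1987.

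[12] H. Karloff, Y. Rabani, and Y. Ravid. Lower bounds for randomized k-server and motion-planning algorithms. *SIAM J. Comput.*, 23, 1994.

[13] A. Majumdar and M. Goldstein. PAC-Bayes control: Synthesizing controllers that provably generalize to novel environments. In *Proc. CoRL*, 2018.

[14] C. H. Papadimitriou and M. Yannakakis. Shortest paths without a map. *Theoret. Comput. Sci.*, 84, 1991.

[15] Z. Yuan, S. Xu, and M. Zhu. Federated reinforcement learning for robot motion planning with zero-shot generalization. arXiv:2403.13245, 2024.
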